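# THE COST OF UPDATING A RECURSIVE KERNEL ESTIMATOR OF THE DENSITY IN A RIGHT CENSORED MODEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A recursive kernel density estimator absorbs a complete observation in constant time. We ask how much of this property survives in the Kaplan–Meier weighted version of Mezhoud, Leulmi and Leulmi. We work at a fixed interior point, with independent data, bounded lifetime and censoring densities that overlap, memory words of $O(\log n)$ bits, and amortized expected costs. The change caused by the $n$-th observation can be computed within $n^{-a}$ in constant time if $a<2$, while time of order $\log n$ is necessary and sufficient if $a>2$. The value of the estimator can be tracked within $n^{-a}$ in constant time if $a<3/2$, and this exponent is optimal among algorithms with non-adaptive memory access. The lower bounds hold even when both distributions are known. The same results hold for the Kaplan–Meier estimator itself.

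**Keywords.** Recursive kernel estimates, right censored data, Kaplan–Meier estimator, update time, cell-probe lower bound

**2020 Mathematics Subject Classification.** Primary 62G07, 62N01; Secondary 68Q17, 68P05

## 1. INTRODUCTION

Recursive kernel estimators, introduced in [17] and gathered into one family in [1], are valued for their low cost. At a given point they are normalized running sums, so each new observation is absorbed in a bounded number of operations.

Mezhoud, Leulmi and Leulmi [12] adapted this family to right censored data by dividing each term by the Kaplan–Meier estimator [9] of the censoring survival function. They proved asymptotic normality and recommended the estimator for real-time use. Their estimator is not a running sum, however. A new observation enlarges the risk set of every censored observation below it, and so it typically changes every weight. Evaluation from the definition takes order $n$ operations at time $n$.

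Recent work on censored streams avoids this difficulty by using other estimators. In [2] and [13], hazards are estimated by ratios of running averages, and [13] observes that the Nelson–Aalen estimator fits this framework only after restriction to a fixed grid. Logarithmic update time is known for the Mann–Whitney statistic [16], which is bilinear in the data. Lower bounds are known for rank and partial sum queries [7, 14] and for online convolution [4]. We know of no update time lower bound for a Kaplan–Meier statistic, and of no algorithm that maintains one to arbitrary polynomial accuracy in logarithmic time.

In this paper we determine how far the estimator of [12] can be made recursive, when the two densities are bounded and overlap. Its increments can be computed in constant amortized time to accuracy $n^{-2+\varepsilon}$. Accuracy $n^{-2-\varepsilon}$ costs order $\log n$ for every algorithm, and this cost already gives every polynomial accuracy. For the value of the estimator, constant time gives accuracy $n^{-3/2+\varepsilon}$. No constant time algorithm with non-adaptive memory access improves the exponent $3/2$. The lower bounds need no adversarial input: they hold for independent observations from each fixed model satisfying our assumptions.

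Several tools are borrowed. We view the estimator as a product integral, as in [8]. Our constant time algorithm combines wide trees with occasionally refreshed nodes, as in [5], with randomized removal of bias, as in [15]. The first lower bound uses the information transfer method of [14]. The second uses a ghost sample and a compression argument in the spirit of [10].

Section 2 describes the estimator and the model of computation. Section 3 gives the assumptions and the results, Section 4 gives two examples, and Section 5 contains the proofs.

## 2. ESTIMATION FRAME

Let $T$ be a positive lifetime with density $f$. Let $C$ be an independent positive censoring time with density $g$ and survival function $G$. We observe independent copies $Z_i=(Y_i,\delta_i)$ of $(Y,\delta)=(\min(T,C),1_{\{T\le C\}})$. Put $r_n(y)=\#\{i\le n:Y_i>y\}$. For $y<\max_{i\le n}Y_i$, the Kaplan–Meier estimator of $G$ is given by

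$$\frac1{G_n(y)}=\prod_{j\le n:\ \delta_j=0,\ Y_j\le y}\Big(1+\frac1{r_n(Y_j)}\Big).\tag{2.1}$$

Fix $t>0$ and $\ell\in[0,1]$. The estimator of [12] is

$$f_n=f_n^\ell(t)=\frac1{b_n}\sum_{i=1}^n\frac1{h_i^{\ell}}K\Big(\frac{t-Y_i}{h_i}\Big)\frac{\delta_i}{G_n(Y_i)},\qquad b_n=\sum_{i=1}^nh_i^{1-\ell}.\tag{2.2}$$

We cut time into *stages* $N<n\le2N$, where $N$ is a power of two. A *scheme* for a stage has a memory of $2^w$ cells of $w=O(\log N)$ bits, initially zero. It is given $Z_1,\dots,Z_N$ and a random seed, and performs a set-up. At each time $n$ of the stage it receives $Z_n$, reads and rewrites some cells, and prints a number $\hat f_n$. It knows $Z_{N+1},\dots,Z_{n-1}$ only through its memory.

In general, each address may depend on the contents already read. We call a scheme *direct* if the set of addresses accessed at time $n$ is determined by $n$, $Z_n$, the seed and $Z_1,\dots,Z_N$. This is non-adaptive access in the sense of [3]. Running sums, counts on a fixed grid and trees over a fixed grid are all direct.

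In the **lower bounds**, the *cost* is the number of memory accesses after the set-up, and all computation is free. This is the cell-probe model.

In the **upper bounds**, the cost counts every operation, including those of the set-up. The unit operations are memory access, arithmetic on words, drawing a random word, and obtaining $w$ digits of $Y_i/(t+h_1)$, of $h_i^{-\ell}K((t-Y_i)/h_i)$ or of $b_n$.

With $e_n=\hat f_n-f_n$, define the *level error* and the *step error* by

$$\mathcal E_N=\max_{N<n\le2N}|e_n|,\qquad \mathcal S_N=\max_{N+1<n\le2N}|e_n-e_{n-1}|.$$

The step error is the error made on the increment $f_n-f_{n-1}$, which is what a recursive formula must supply. Clearly $\mathcal S_N\le2\mathcal E_N$.

## 3. RESULTS

Put $\tau=t+h_1$. We use the following assumptions.

- **(H):** $h_n=h_1n^{-p}$ with $0<p<1/2$.
- **(K):** $K$ is a bounded probability density supported in $[-1,1]$.
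- **(F.1):** $\mathbb P(Y>\tau)>0$, and $f$ and $g$ are bounded on $[0,\tau]$.
- **(F.2):** $f$ is continuous and positive at $t$. Both $f$ and $g$ are bounded away from zero on some nondegenerate interval $J\subset(0,t-h_1)$.

Assumption (H) covers the range $1/5<p<1/3$ of [12] and the value $p=1/5$ used in its simulations. Assumption (F.2) is needed only for the lower bounds. It ensures that deaths and censorings are interleaved somewhere before $t$.

**Theorem 3.1.** *Assume (H), (K) and (F.1). The following schemes exist and use no knowledge of $f$ or $g$.*

*(i) For every $\varepsilon>0$, a direct scheme of expected cost $O(N)$ such that, with probability $1-O(1/N)$,*

$$\mathcal E_N\le N^{-3/2+\varepsilon}\quad\text{and}\quad\mathcal S_N\le N^{-2+\varepsilon}.$$

*(ii) For every $a>0$, a deterministic direct scheme of expected cost $O(N\log N)$ such that $\mathcal E_N\le N^{-a}$ with probability $1-O(1/N)$.*

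In the next two theorems the schemes may be randomized and may depend on $f$ and $g$. The constant $c>0$ depends only on the model, on the parameters of (2.2), on $a$ and on the bound for $w/\log N$.

**Theorem 3.2.** *Assume (H), (K), (F.1) and (F.2), and let $a>2$. Every scheme satisfies*

$$\mathbb P\big(\mathcal S_N\le N^{-a}\ \text{ and }\ \mathrm{cost}\le cN\log N\big)=O(1/N).$$

**Theorem 3.3.** *Assume (H), (K), (F.1) and (F.2), and let $a>3/2$. For large $N$, every direct scheme such that $\mathbb P(|e_n|\le N^{-a})\ge3/4$ for each $n\in(N,2N]$ has expected cost at least $cN\log N/\log\log N$.*

The optimal cost per observation is therefore as follows.

| | $\mathcal S_N\le N^{-a}$ | $\mathcal E_N\le N^{-a}$ |
|---|---|---|
| $a<3/2$ | $O(1)$ | $O(1)$ |
| $3/2<a<2$ | $O(1)$ | $O(\log N)$, and $\Omega(\log N/\log\log N)$ for direct schemes |
| $a>2$ | $\Theta(\log N)$ | $\Theta(\log N)$ |

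**Corollary 3.4.** *Under the same assumptions, Theorems 3.1–3.3 hold with $f_n$ replaced by $G_n(t)$, or by the Kaplan–Meier estimator of $\mathbb P(T>t)$.*

**Remark 3.5.**

- Without censoring, or with $G$ in place of $G_n$, the quantity $b_nf_n$ is a running sum. Every polynomial accuracy then costs $O(1)$ accesses per observation. Both thresholds are thus caused by the estimated weights.
- The thresholds lie far below the statistical error. The lower bounds concern the computation of (2.2), and not the estimation of $f(t)$.
- We do not settle the endpoint exponents, or the factor $\log\log N$ in the middle row. We also leave open whether Theorem 3.3 extends to all schemes when $3/2<a\le2$.

**3.1. Application to density confidence interval.** Assume (H), (K) and (F.1). Suppose also that $1/5<p<1/3$, that $\int vK(v)\,dv=0$, and that $f$ is positive and twice differentiable at $t$. Theorem 3.1 of [12] then states that $\sqrt{nh_n}(f_n-f(t))$ is asymptotically centered normal with variance $V_\ell f(t)/G(t)$, where

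$$V_\ell=\frac{(1-p(1-\ell))^2}{1-p(1-2\ell)}\int K^2(v)\,dv .$$

Run the schemes of Theorem 3.1(i) and Corollary 3.4 on successive stages with $\varepsilon<1/2$, and call their outputs $\hat f_n$ and $\hat G_n$.

**Corollary 3.6.** *Under these conditions, the first $n$ outputs cost $O(n)$ expected operations in total. Almost surely, they differ from $f_n$ and $G_n(t)$ by $O(n^{-3/2+\varepsilon})$. If $q_{1-\alpha/2}$ is the standard normal quantile, the interval*

$$\hat f_n\pm q_{1-\alpha/2}\sqrt{\frac{V_\ell\,\hat f_n}{nh_n\hat G_n}}$$

*covers $f(t)$ with probability tending to $1-\alpha$.*

## 4. EXAMPLES

**4.1. Weibull data.** The simulations of [12] take $T\sim W(12,14)$, $C\sim W(10,11)$ and $p=1/5$. Both densities are bounded, continuous and positive on $(0,\infty)$. For any kernel satisfying (K), Theorems 3.1–3.3 therefore apply at every $t>h_1$.

**4.2. Censoring without overlap.** Suppose that, for some $s<t-h_1$, the density $f$ vanishes on $[0,s]$ and $g$ vanishes on $[s,\tau]$. Then (2.1) telescopes to $G_n(y)=r_n(s)/n$ on $[s,\tau]$. One counter and one running sum give $f_n$ to any polynomial accuracy. So the overlap in (F.2) cannot be dropped, however heavy the censoring.

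## 5. APPENDIX

Throughout, $N$ is large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $N$, and $\|\cdot\|$ is the Euclidean operator norm.

### 5.1. Two likely events

Put $\kappa=\mathbb P(Y>\tau)/2$ and

$$\alpha_j=\frac{\delta_j}{b_Nh_j^{\ell}}K\Big(\frac{t-Y_j}{h_j}\Big),\qquad j\le2N.$$

Then $0\le\alpha_j\lesssim N^{p-1}$ and $\mathbb E\sum_{j\le2N}\alpha_j\lesssim1$. Under (F.2), $\mathbb E\sum_{j\le N}\alpha_j\to f(t)G(t)>0$.

Let $P_n$ be the empirical law of $Z_1,\dots,Z_n$. Let $\Omega$ be the event on which the following hold, with suitable fixed constants.

- (a) $r_N(\tau)\ge\kappa N$ and $\sum_{j\le2N}\alpha_j\lesssim1$.
- (b) For all $y$ and $N\le n\le2N$, both $|(P_n-P_N)(Y>y)|$ and $|(P_n-P_N)(Y\le y,\delta=0)|$ are at most $N^{-2/5}$.
- (c) Any two of $Y_1,\dots,Y_{2N}$ lying in $[0,\tau]$ are more than $\tau N^{-3}$ apart.

Under (F.2), let $\Omega'$ be the following event, which depends only on $Z_1,\dots,Z_N$.

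- (d) $r_N(\tau)\ge\kappa N$ and $\sum_{j\le N}\alpha_j\gtrsim1$.
- (e) Every subinterval of $J$ of length $x\ge N^{-1}\log^2N$ contains $\gtrsim Nx$ censored observations among the first $N$.

Both events have probability $1-O(1/N)$. For (a) and (d), use Bernstein's inequality. For (b), use the Dvoretzky–Kiefer–Wolfowitz inequality [11]. For (c), sum over pairs. For (e), apply Chernoff's bound on a grid of mesh about $(3N)^{-1}\log^2N$.

### 5.2. The estimator as a matrix product

The factors in (2.1) change over time. The next lemma replaces them by matrices that stay fixed during a stage.

**Lemma 5.1.** *Fix an integer $k\ge1$. On $\Omega$ there are square matrices $M_j$ of order $2k^2$, one for each $j\le2N$ with $Y_j\le\tau$, and vectors $\mathbf p_n,\mathbf q_n$, such that*

$$f_n=\mathbf p_n^\top\Pi_n\mathbf q_n+O(N^{-k/5}),\qquad N<n\le2N.$$

*Here $\Pi_n$ is the product of the $M_j$, $j\le n$, in increasing order of $Y_j$. Moreover:*

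*(i) $\|M_j-I\|\lesssim N^{-1}+\alpha_j$, and $M_j$ is obtained from $j,\delta_j,\alpha_j,r_N(Y_j)$ in $O(1)$ operations.*

*(ii) The vectors are bounded, change by $O(1/N)$ at each step, and are obtained from $n$, $b_N/b_n$ and $r_n(\tau)-r_N(\tau)$ in $O(1)$ operations.*

*Proof.* Give observation $j$ the weight $\omega_j=1$ if $j\le N$, and $\omega_j=\theta$ otherwise. With all indices at most $n$, set

$$F_n(\theta)=\sum_{i:\,Y_i\le\tau}\alpha_i\prod_{j:\ \delta_j=0,\ Y_j<Y_i}(1+x_j),\qquad x_j=\frac{\omega_j}{\sum_{l:\,Y_l>Y_j}\omega_l}.$$

Then $f_n=(b_N/b_n)F_n(1)$. Let $F_{n,l}$ be the Taylor coefficients of $F_n$ at zero. We first show that $k$ of them suffice.

Put $s=1-N/n$ and $\theta(\zeta)=(1-s)\zeta/(1-s\zeta)$, so that $\theta(0)=0$ and $\theta(1)=1$. Multiplying all weights by $(1-s\zeta)/N$ leaves each $x_j$ unchanged. It turns the weights into the masses of $P^\zeta=P_N+\zeta(P_n-P_N)$.

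Let $\zeta$ be complex with $|\zeta|\le N^{1/5}$, and put $H_\zeta(y)=P^\zeta(Y>y)$. By (a) and (b), $|H_\zeta|\ge\kappa/2$ on $[0,\tau]$. Hence $|x_j|\lesssim N^{-4/5}$, and $1/H_\zeta$ has total variation $\lesssim N^{1/5}$ on $[0,\tau]$. For $y\le\tau$,

$$\sum_{j:\ \delta_j=0,\ Y_j<y}x_j=\int_{\{Y<y,\,\delta=0\}}\frac{dP_N}{H_\zeta(Y)}+\zeta\int_{\{Y<y,\,\delta=0\}}\frac{d(P_n-P_N)}{H_\zeta(Y)}.$$

The first term is bounded. By summation by parts and (b), the second has modulus $\lesssim N^{1/5}N^{-2/5}N^{1/5}=1$.

Since $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$, the rational function $F_n(\theta(\zeta))$ is bounded by a constant on $|\zeta|\le N^{1/5}$. Cauchy's estimates give

$$F_n(1)=\sum_{l<k}\pi_l(s)F_{n,l}+O(N^{-k/5}),\tag{5.1}$$

where the polynomial $\pi_l(s)$ is the sum of the coefficients of $1,\zeta,\dots,\zeta^{k-1}$ in $\theta(\zeta)^l$.

We now compute $F_n$ in the ring $\mathcal R=\mathbb R[\theta]/(\theta^k)$. Start from $U=\theta(r_n(\tau)-r_N(\tau))/N$ and $V=0$. Go through the $Y_j\le\tau$ in decreasing order. With $\rho_j=r_N(Y_j)/N\ge\kappa$, perform

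$$V\leftarrow\alpha_j+V\Big(1+\frac{(1-\delta_j)\omega_j}{N}\sum_{l<k}\frac{(-U)^l}{\rho_j^{\,l+1}}\Big),\qquad\text{then}\qquad U\leftarrow U+\frac{\theta}{N}1_{\{j>N\}}.$$

The denominator of $x_j$ is $N(\rho_j+U)$, and $U^k=0$ because $U$ is a multiple of $\theta$. So the final value of $V$ is $F_n$ modulo $\theta^k$.

Each step acts linearly on $(U^l,U^lV)_{l<k}\in\mathcal R^{2k}\cong\mathbb R^{2k^2}$. Its matrix $M_j$ satisfies (i). Take $\mathbf q_n$ to be the initial vector, and $\mathbf p_n$ to be the linear form in (5.1) multiplied by $b_N/b_n$. These satisfy (ii). □

### 5.3. Proof of Theorem 3.1

During the set-up, distribute those of $Y_1,\dots,Y_N$ that lie in $[0,\tau]$ among $N$ equal subintervals, and store cumulative counts. Each $r_N(Y_j)$ is then found by scanning one subinterval. By (F.1), this has expected cost $O(1)$.

Both schemes use a complete $\beta$-ary tree of depth $D$ with $\beta^D\ge N^3$. Its leaves are equal subintervals of $[0,\tau]$. By (c), a leaf contains at most one observation.

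Each node $v$ stores a matrix $X_v$, initially $I$. Matrices are recorded as differences from $I$, so no initialization is needed. To insert $Y_j\le\tau$, put $M_j$ in its leaf and *visit* the ancestors of that leaf from the bottom up. The first $N$ observations are inserted during the set-up.

Let $W_v$ be the ordered product of the matrices at the children of $v$. Let $X^{(d)}$ be the ordered product of all matrices at depth $d$, of which at most $2N$ differ from $I$. Then $X^{(D)}=\Pi_n$, and the scheme prints $\hat f_n=\mathbf p_n^\top X^{(0)}\mathbf q_n$.

Off $\Omega$, the scheme makes the same accesses and ignores collisions, overflows and divisions by zero. For the error analysis we fix data in $\Omega$.

*Part (ii).* Take $\beta=2$, $D=3\log_2N$ and $k>5a$. A visit sets $X_v=W_v$. Round each stored matrix with error at most $N^{-a-2}$.

At every depth, $\prod_v\max(1,\|X_v\|)\lesssim1$, by Lemma 5.1(i), (a) and submultiplicativity. Hence $\|X^{(d)}-X^{(d+1)}\|\lesssim N^{-a-1}$. Summing over $d$ proves (ii).

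*Part (i): the scheme.* Take $k=15$ and $\eta=\min(\varepsilon,p)/6$. Let $\beta\in[N^\eta,2N^\eta)$ be a power of two, and let $D=\lceil3/\eta\rceil$, a constant.

Write $X_1,\dots,X_\beta$ for the matrices at the children of $v$. To *refresh* $v$ is to record their present values $\bar X_i$ and to compute all the products

$$Q_i^-=\bar X_1\cdots\bar X_{i-1},\qquad Q_i^+=\bar X_{i+1}\cdots\bar X_\beta.$$

This costs $O(\beta)$. The node also keeps the linearization

$$\Lambda_v=\bar X_1\cdots\bar X_\beta+\sum_iQ_i^-(X_i-\bar X_i)Q_i^+,$$

which is updated in $O(1)$ operations when one child changes. A visit by observation $j$ has three steps.

1. Update $\Lambda_v$. If $\alpha_j\ne0$, refresh $v$.
2. Toss a new coin $\chi\in\{0,1\}$ with mean $1/\beta$, and set $X_v=\Lambda_v+\beta\chi(W_v-\Lambda_v)$.
3. If $\chi=1$, refresh $v$.

In step 2, $W_v$ is computed only when $\chi=1$. Also $\sum_j\mathbb P(\alpha_j\neq0)\lesssim N^{1-p}\lesssim N/\beta$. So the expected cost is $O(N)$. With the coins indexed by time and depth, the scheme is direct.

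We first neglect rounding. With the values used in step 2 of the latest visit,

$$X_v=W_v+\xi_v,\qquad\xi_v=(\beta\chi-1)(W_v-\Lambda_v).\tag{5.2}$$

*Bounds at one node.* Let $\mathcal G$ be the event that no node has $\beta^2$ consecutive coins equal to zero. Its complement has probability at most $2NDe^{-\beta}$. We claim that on $\mathcal G$

$$\|W_v-\Lambda_v\|\lesssim\beta^4N^{-2},\qquad\text{and insertion } j\text{ changes }X_v\text{ and }W_v\text{ by }\lesssim N^{-1}+\alpha_j.\tag{5.3}$$

At the leaves, the bound on the changes of $X_v$ is Lemma 5.1(i). Suppose that this bound holds at depth $d+1$. By (a), the changes at that depth have bounded total size. So every product of matrices from distinct nodes of that depth is bounded, even when the factors are taken at different times.

Let $v$ have depth $d$. The bound on the changes of $W_v$ follows at once. Since its last refresh, $v$ has had at most $\beta^2$ visits, all with $\alpha_j=0$. Thus $\sum_i\|X_i-\bar X_i\|\lesssim\beta^2/N$.

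The difference $W_v-\Lambda_v$ consists of the terms of degree at least two in the $X_i-\bar X_i$. Its norm is therefore $\lesssim\beta^4N^{-2}$. Finally, $\|\xi_v\|\lesssim\beta^5N^{-2}\lesssim N^{-1}$, which gives the bound on the changes of $X_v$. As $D$ is constant, (5.3) follows by induction.

*Level error.* Fix a time, a depth $d<D$, and a range of consecutive nonempty nodes at that depth. Over this range,

$$\prod_vX_v-\prod_vW_v=\sum_v\Big(\prod_{v'<v}X_{v'}\Big)\,\xi_v\,\Big(\prod_{v'>v}W_{v'}\Big).$$

Condition on all coins except the latest one at each node of the range. This fixes every $W_v$ and $\Lambda_v$ appearing in (5.2) for these nodes. Reveal the remaining coins from left to right. Each term is then the centered variable $\beta\chi-1$ times a predictable matrix.

On $\mathcal G$, these predictable matrices have norm $\lesssim\beta^4N^{-2}$. Replace any that exceeds this bound by zero, and apply Azuma's inequality to each entry. A union bound over the $O(N^3)$ times and ranges shows that, with probability $1-O(1/N)$, all of them satisfy

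$$\Big\|\prod_vX_v-\prod_vW_v\Big\|\lesssim\beta^5N^{-3/2}\log N.\tag{5.4}$$

For the full range, the left side is $\|X^{(d)}-X^{(d+1)}\|$. So the bound (5.4) also holds for $\|X^{(0)}-\Pi_n\|$, and hence for $\mathcal E_N$.

*Step error.* An insertion changes one node $v$ at depth $d$. Write

$$X^{(d)}-X^{(d+1)}=X^-(W_v+\xi_v)X^+-W^-W_vW^+,$$

where $X^\pm$ and $W^\pm$ are the products on either side of $v$. These do not change. By (5.3) and (5.4), the whole expression changes by

$$\lesssim\beta^5N^{-2}+N^{p-1}\beta^5N^{-3/2}\log N\lesssim\beta^5N^{-2},$$

since $p<1/2$. The changes of $\mathbf p_n$ and $\mathbf q_n$ contribute $\lesssim\beta^5N^{-5/2}\log N$. The remainder in Lemma 5.1 contributes $O(N^{-3})$. Thus $\mathcal S_N\lesssim\beta^5N^{-2}$. Since $\beta^5\log N=o(N^\varepsilon)$, both bounds of (i) follow.

*Rounding.* Each $X_v$ is obtained from the bounded stored matrices of its children by $O(N)$ additions and multiplications, with bounded partial products and one factor $\beta$. Take $w$ to be a large multiple of $\log N$. Rounding then adds $O(N^{-5})$ to each leaf and to (5.2). This preserves (5.3) and adds $O(N^{-4})$ to the final bounds. □

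### 5.4. Tools for the lower bounds

Put

$$\lambda(r)=\log(1+1/r),\qquad\mu(r)=\lambda(r)-\lambda(r+1),\qquad\nu(r)=\mu(r)-\mu(r+1).$$

These functions are positive. For $r\asymp N$,

$$\mu(r)\asymp N^{-2},\qquad\nu(r)\asymp N^{-3},\qquad|\nu(r+1)-\nu(r)|\lesssim N^{-4}.\tag{5.5}$$

Let $\mathcal C_n$ be the set of censored values in $J$ among the first $n$ observations, and put

$$\Phi_n=\sum_{z\in\mathcal C_n}\lambda(r_n(z)).$$

Every nonzero term of (2.2) comes from an observation to the right of $J$, so it contains the factor $e^{\Phi_n}$. The quantity $f_ne^{-\Phi_n}$ does not change when observations are moved inside $J$.

On $\Omega'$ we have $f_ne^{-\Phi_n}\gtrsim1$ and $f_n\lesssim N$. Consequently, if two samples in $\Omega'$ differ only by moving observations of index above $N$ inside $J$, then

$$|\Phi_n-\Phi_n'|\lesssim|f_n-f_n'|.\tag{5.6}$$

Let $A$ be a time interval followed immediately by a time interval $B$. Write $I(A,B)$ for the set of cells accessed during both. We *charge* each such cell to its first access in $B$. The preceding access to that cell lies in $A$.

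### 5.5. Proof of Theorem 3.2

We may assume $a\le3$. Put $\eta=(a-2)/4$, and let $L\in[N^{\eta/2},N^\eta]$ be a power of two. Let $A$ and $B$ be the two halves of a dyadic block of length $2L$ in the stage. Let $m$ be the last time in $A$. We show that accuracy forces $|I(A,B)|\gtrsim L$.

*Free observations.* Cut $J$ into $L$ equal intervals, and cut each interval into thirds. Call $i\in A$ *free* if:

- $Z_i$ is uncensored and lies in the middle third of an interval;
- no other observation of $A$ lies in that interval;
- each outer third of that interval contains an uncensored observation of $B$.

Each interval produces a free index with probability $\gtrsim1$. Changing one observation alters the number $g_0$ of free indices by at most two. By the bounded differences inequality, $g_0\ge c_1L$ except with probability exponentially small in $L$.

Condition on the seed, on all the $\delta_i$, on the third (if any) containing each $Y_i$, and on the exact values of all observations that are not free. Suppose that $\Omega'$ holds and that $g_0\ge c_1L$. The free values $x=(x_i)$ are then independent, with densities $\lesssim L$.

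*A code for $x$.* The code consists of the addresses of the cells in $I(A,B)$, their contents at time $m$, and the integers $\lfloor N^af_m\rfloor$ and $\lfloor N^af_{m+1}\rfloor$.

The code determines all outputs during $B$. Indeed, when a cell is first accessed in $B$, it is either listed in the code or has the content it had before $A$.

*Equal codes force close values.* Let $x$ and $x'$ have the same code, and suppose that both give $\mathcal S_N\le N^{-a}$. Summing the step errors gives $|f_n-f'_n|\le2LN^{-a}$ for $m\le n\le m+L$. By (5.6), $|\Phi_n-\Phi_n'|\lesssim LN^{-a}$ for these $n$. Define

$$\Psi_n(y)=\sum_{z\in\mathcal C_n,\ z<y}\big(\mu(r_n'(z))-\mu(r_n(z))\big).$$

If $n\in B$ and $Z_n=(y,1)$ with $y\in J$, then

$$\Psi_{n-1}(y)=(\Phi_n-\Phi_n')-(\Phi_{n-1}-\Phi'_{n-1})=O(LN^{-a}).$$

A term of $\Psi_n$ vanishes unless $z$ lies between $x_i$ and $x_i'$ for some free $i$. In that case it equals

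$$\operatorname{sign}(x_i-x_i')\,\nu\big(\min(r_n(z),r'_n(z))\big).$$

Between times $m$ and $n-1$, at most $L$ terms are added, and each rank changes by at most $L$. By (5.5), $|\Psi_{n-1}(y)-\Psi_m(y)|\lesssim LN^{-3}$. Since $a\le3$, we obtain $|\Psi_m(y)|\lesssim LN^{-a}$.

Apply this to the two observations of $B$ on either side of a free $x_i$, and subtract. What remains is one term for each $z\in\mathcal C_m$ between $x_i$ and $x_i'$. These terms have the same sign and have size $\asymp N^{-3}$. So there are $\lesssim LN^{3-a}$ of them. Since $LN^{2-a}\ge N^{-1}\log^2N$, condition (e) gives

$$|x_i-x_i'|\lesssim LN^{2-a}\quad\text{for every free }i.$$

*Counting.* The set of $x$ that have a given code and give $\mathcal S_N\le N^{-a}$ thus has conditional probability at most

$$\big(O(L^2N^{2-a})\big)^{g_0}\le N^{-\eta c_1L}.$$

There are $\lesssim N^82^{2w(c_2L+1)}$ codes with $|I(A,B)|\le c_2L$. Since $w=O(\log N)$, we can choose a small constant $c_2>0$ such that the event

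$$\{\mathcal S_N\le N^{-a},\ |I(A,B)|\le c_2L\}$$

has conditional probability at most $N^{-\eta c_1L/2}$.

There are at most $N$ blocks in all. Hence, outside an event of probability $O(1/N)$, the bound $\mathcal S_N\le N^{-a}$ implies $|I(A,B)|>c_2L$ for every block.

An access is charged by at most one block, namely the smallest one containing both it and the preceding access to the same cell. Each of the $\gtrsim\log N$ values of $L$ has $N/(2L)$ blocks. The cost is therefore $\gtrsim N\log N$. □

### 5.6. Proof of Theorem 3.3

We may assume that $a\le2$ and that the expected cost is at most $N\log N$. Put $\eta=a-3/2$, and let $\beta\asymp\log^4N$ be a power of two.

Divide the stage repeatedly into $\beta$ equal blocks. Consider the lengths $L=N\beta^{-d}\ge N^{1-\eta}$ with $d\ge1$. There are $\gtrsim\log N/\log\log N$ of them.

Let $B$ be a block of length $L$ in the second half of its parent block. Let $A$ be the part of the parent that precedes $B$, so that $|A|\asymp\beta L$. An access and the preceding access to the same cell determine both the parent and $B$. So no access is charged twice.

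For each $L$ there are $N/(2L)$ such blocks $B$. At least half of them have expected cost at most $4L\log N$. It suffices to prove, for these blocks, that

$$\mathbb E|I(A,B)|\gtrsim L.\tag{5.7}$$

*Two candidates per observation.* Cut $J$ into $|A|$ equal intervals, and cut each interval into fifths. Independently for each $i\in A\cup B$, draw $Z_i^0$ from the model. If $Y_i^0\notin J$, put $Z_i^1=Z_i^0$. Otherwise draw $Z_i^1$ from the model, conditioned to have the same indicator and to lie in the same interval.

Independent fair bits $\sigma\in\{0,1\}^A$ and $\gamma\in\{0,1\}^B$ select the candidates that are observed. The resulting sample has the correct law.

Let $R_i(z)$ be the set of addresses accessed at time $i$ on input $z$, and put $R_i^*=R_i(Z_i^0)\cup R_i(Z_i^1)$. Conditionally on the seed and $Z_1,\dots,Z_N$, define for each address $u$

$$p_u=\mathbb P(u\text{ is accessed in }A),\qquad q_u=\sum_{j\in B}\mathbb P(u\in R_j(Z_j)).$$

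Put $\mathcal P=\{u:q_u>1\}$ and $\mathcal W=\bigcup_{i\in A}R_i^*$. Let $E$ be the set of $j\in B$ for which $R_j^*$ meets $\mathcal W\setminus\mathcal P$.

Because the scheme is direct, the address sets at different times are conditionally independent. The conditional mean of $|E|$ is thus at most $4\sum_{u\notin\mathcal P}p_uq_u$. The conditional mean of $|I(A,B)|$ is at least

$$\sum_{u\notin\mathcal P}p_u(1-e^{-q_u})\ge\frac12\sum_{u\notin\mathcal P}p_uq_u.$$

Hence

$$\mathbb E|E|\le8\,\mathbb E|I(A,B)|.\tag{5.8}$$

*Two samples with the same output.* For $S\subset B$, put $\mathcal D_S=\mathcal P\cup\bigcup_{j\in S}R_j^*$. Using fresh randomness, draw $\sigma^S$ uniformly among the elements of $\{0,1\}^A$ that leave the same contents as $\sigma$ in $\mathcal D_S$ at the end of $A$. Put $\sigma'=\sigma^E$.

The set $E$ does not depend on $\sigma$ or $\gamma$. So the sample selected by $(\sigma',\gamma)$ also has the correct law.

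Every cell accessed in $B$ lies in $\mathcal D_E$ or outside $\mathcal W$. The two runs therefore print the same number at the last time $n$ of $B$. Both are accurate with probability at least $1/2$. By (5.6), with probability at least $1/2-o(1)$,

$$|\Phi_n(\sigma,\gamma)-\Phi_n(\sigma',\gamma)|\lesssim N^{-a}.\tag{5.9}$$

We show that, for a small constant $c_3>0$, the event that (5.9) holds and $|E|\le c_3L$ has probability $o(1)$. This gives $\mathbb E|E|\gtrsim L$, and (5.7) then follows from (5.8).

*The two samples differ often.* Let $\mathcal U$ be the set of uncensored $i\in A$ that are alone, among the observations of $A$, in one of the intervals, with $Y_i^0$ in its second fifth and $Y_i^1$ in its fourth. By bounded differences, $|\mathcal U|\ge c_1|A|$ with probability $1-o(1)$.

The mean of $|\mathcal D_B|$ is at most three times the expected cost of $B$. So $|\mathcal D_E|\le|\mathcal D_B|\le L\log^2N$ with probability $1-o(1)$.

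Put $\mathcal U_S=\{i\in\mathcal U:\sigma_i\ne\sigma_i^S\}$. The contents of $\mathcal D_E$ split $\{0,1\}^A$ into at most $2^{w|\mathcal D_E|}$ classes. By Hoeffding's inequality, at most a fraction $e^{-|\mathcal U|/8}$ of $\{0,1\}^A$ differs from a given vector in fewer than $|\mathcal U|/4$ coordinates of $\mathcal U$.

Summing over the classes, the conditional probability that $|\mathcal U_E|<|\mathcal U|/4$ is at most $2^{w|\mathcal D_E|}e^{-|\mathcal U|/8}$. Since $wL\log^2N=o(|A|)$, we obtain $|\mathcal U_E|\ge c_1|A|/4$ with probability $1-o(1)$.

*Many later observations detect the difference.* Call $j\in B\setminus S$ *active for $S$* if it is censored and lies in the interval of some $i\in\mathcal U_S$, with $Y_j^0$ in the first fifth and $Y_j^1$ in the third.

For fixed $S$, the set $\mathcal U_S$ and its intervals are independent of the candidates of $B\setminus S$. Given these, when $|\mathcal U_S|\ge c_1|A|/4$, the indices of $B\setminus S$ are active independently, each with probability at least some constant $c_2>0$. If $|S|\le L/2$, Chernoff's bound shows that fewer than $c_2L/4$ are active with probability at most $e^{-c_2L/16}$.

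Choose $c_3<1/2$ so small that there are at most $e^{c_2L/32}$ sets $S$ with $|S|\le c_3L$, and take a union bound over them. Also, the expected number of $j\in B$ that share an interval with another member of $B$ is $\lesssim L^2/|A|=o(L)$.

So, outside an event of probability $o(1)$, the bound $|E|\le c_3L$ implies that at least $c_2L/8$ indices are active for $E$ and alone in their interval among the members of $B$. Call this set of indices $B^*$. It does not depend on $\gamma$.

*Anti-concentration.* Condition on everything except $(\gamma_j)_{j\in B^*}$. The contribution of an interval to $\Phi_n$ depends only on the bits of the observations in that interval. Thus

$$\Phi_n(\sigma,\gamma)-\Phi_n(\sigma',\gamma)=d_0+\sum_{j\in B^*}d_j\gamma_j$$

with fixed coefficients.

To bound $d_j$, let $i\in\mathcal U_E$ be the index sharing the interval of $j$. Then $Y_j^0<Y_i^0<Y_j^1<Y_i^1$. Leaving out $i$ and $j$, let $r$ be the number of observations above $Y_j^1$, and let $s$ be the number in $(Y_i^0,Y_j^1)$.

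Moving $i$ from $Y_i^0$ to $Y_i^1$ lowers $\Phi_n$ by the sum of $\mu(r_n(z))$ over the censored $z$ in between, with ranks taken before the move. Placing $j$ at $Y_j^1$ instead of $Y_j^0$ adds $\mu(r)$ to this sum. It also replaces $\mu(q)$ by $\mu(q+1)$ for some distinct values $q\in\{r,\dots,r+s-1\}$. Therefore

$$|d_j|\ge\mu(r)-\sum_{q=r}^{r+s-1}\nu(q)=\mu(r+s)\ge\mu(2N)\gtrsim N^{-2}.$$

We now use the inequality of Erdős [6]. If $k$ independent fair bits have coefficients of modulus at least $d$, their weighted sum falls in a given interval of length $x$ with probability $O((1+x/d)k^{-1/2})$. So (5.9) has conditional probability

$$\lesssim N^{2-a}L^{-1/2}\le N^{-\eta/2}=o(1).$$

This proves (5.7), and the theorem follows. □

### 5.7. Proofs of the corollaries

For Corollary 3.4, repeat Lemma 5.1 with $t$ in place of $\tau$, with all $\alpha_j=0$, with initial value $V=1$, and without the factor $b_N/b_n$. This represents $1/G_n(t)$, and Section 5.3 applies to it. On $\Omega$, this quantity lies between $1$ and a constant, and it changes by $O(1/N)$ at each step. Taking reciprocals therefore preserves both error bounds.

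The lower bounds used only (5.6) and the bound $f_n\lesssim N$. Both hold for $G_n(t)$, because $G_n(t)\asymp1$ on $\Omega'$ and $G_n(t)e^{\Phi_n}$ is unchanged by moves inside $J$. Exchanging $\delta$ and $1-\delta$ gives the results for the lifetime distribution.

For Corollary 3.6, the expected costs of the stages form a geometric series. The failure probabilities $O(1/N)$ are summable over powers of two, so the Borel–Cantelli lemma gives the almost sure bound. The coverage follows from the theorem of [12] quoted in Section 3.1, the consistency of $G_n(t)$ and Slutsky's lemma. □
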